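# Max-Min Fairness with Few Corner Points in Polymatroid Capacity Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rate region of $a$ users is a polymatroid, the corner points are the rate-vectors obtained from a single decoding order. Maddah-Ali, Mobasher, and Khandani found the fairest corner point, and the fairest rate-vector $\mathbf x^*$ under unrestricted time-sharing. This paper treats time-sharing among $k$ corner points, for every $k$. Let $\Delta_i$ be the difference between the largest and smallest corner rates of user $i$, and let $\Delta=\max_i\Delta_i$. Given an oracle for the rank function, an algorithm polynomial in $a$ and $k$ finds a sequence of $k$ corner points such that, for every $t\le k$, the average rate of user $i$ over the first $t$ of them is at least $x_i^*-(1-1/a)\Delta_i/t$. The constant is exact: with $k$ equal slots, the worst-case loss in the max-min rate is $(1-1/a)\Delta/k$ for all $a\ge2$ and $k\ge1$. The underlying rounding theorem allows a different polymatroid in each slot, provided that all of them are known in advance. In addition, for fixed $k\ge2$ and $\eta>0$, no polynomial-time algorithm comes within $(1-\eta)\Delta/k$ of the best $k$-slot max-min rate on all polymatroids, unless P = NP.

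## I. Introduction

Users who share a channel can usually divide its sum-capacity in many ways. In a multiaccess channel with fixed independent inputs, the possible divisions form the face of a polymatroid [2]. A corner point of this face needs only successive decoding in a fixed order, but it may treat some users poorly. Changing the order from slot to slot restores fairness at the price of more codebooks and a longer frame. It is therefore natural to ask how much fairness a given number of slots can provide.

The two extreme cases are solved in [1]. Theorem 1 of that paper shows that a greedy algorithm finds the corner point with the largest minimum rate. Theorem 2 locates a vector $\mathbf x^*$ on the face which attains the unrestricted max-min rate $\delta$. This vector is the lexicographically optimal base of Fujishige [3]. By Carathéodory's theorem, it is a convex combination of at most $a$ corner points, and such a combination can be computed in polynomial time [4]. These results do not bound the loss with fewer corner points, with slots of equal length, or part of the way through a frame. More recently, it was shown in [5] that finding the lexicographically fairest single corner point is NP-hard.

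General approximation methods give partial answers. Let $\Delta$ be the largest amount by which the rate of one user varies over the face. The approximate Carathéodory theorem of [6] gives a loss of $O\big(\Delta\sqrt{\log(2a/k)/k}\big)$ with $k\le a$ corner points. In [7], the greedy algorithm is iterated in the equivalent supermodular setting, and the bound on the number of rounds for relative error $\eta$ is proportional to $\eta^{-2}\log a$. The recent solution of the Komlós conjecture (see [8]), combined with the reduction described in [6], gives a loss of $O(D/k)$. Here $D$ is the Euclidean diameter of the face, which can be of order $\Delta\sqrt a$.

Bounds of order $1/k$ that hold at all times and do not grow with $a$ are known for special polymatroids. For a simplex, this is the chairman assignment problem [9], whose weighted form is solved in [10]. In [11], every matroid is shown to have a schedule of bases whose cumulative error stays below one in absolute value. In [12], error at most 33 is obtained with polynomial time per slot. Both matroid results use the fact that every integer point of the face is a corner point, which fails even for integer polymatroids. Finally, the unsplittable flow theorems of [13], [14] give one-sided bounds when each slot is awarded entirely to one user from an eligible set.

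This paper obtains the exact one-sided bound for arbitrary polymatroids. Any given finite sequence of points on the faces is rounded to corner points so that no user ever falls behind by more than $(1-1/a)\Delta$ (Theorem 1). Applied to $\mathbf x^*$, this gives a minimum rate of at least
$$\delta-\Big(1-\frac1a\Big)\frac{\Delta}{t}$$
after every number $t$ of slots (Theorem 2). The bound is attained for every $a\ge2$ and every $t$ (Theorem 3). Unlike [9]–[12], we bound only the deficit of a user at intermediate times, and the surplus only at the end. We also show that the exact optimization in [1, Theorem 1] does not extend to any fixed $k\ge2$ unless P = NP, and that $\Delta/k$ is the threshold of additive approximation (Theorem 4).

The algorithm adapts two known ideas. Rates are moved along alternating paths and cycles, as in [13], [14] and the assignment rounding of [16]. Sets of users are split when a constraint becomes tight, as in pipage rounding [17]. The factor $1-1/a$ comes from an auxiliary slot of reserves. A similar factor is known for rounding under totally unimodular constraints [18].

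Section II collects the required facts on polymatroids. Section III presents the rounding algorithm. Section IV applies it to fairness and proves the two converse results.

*Notation:* Vectors are written in boldface. The set of users is $E=\{1,\dots,a\}$, and $\mathbf x(S)=\sum_{i\in S}x_i$. Superscripts index slots. We abbreviate $S-\{i\}$ to $S-i$. Algorithms access set functions through their values.

## II. Preliminaries

### A. Polymatroid Structure

A *rank function* is a nondecreasing submodular function $f:2^E\to\mathbb R_+$ with $f(\emptyset)=0$. The face, or sum-capacity facet, of its polymatroid is
$$\mathcal F(f)=\{\mathbf x:\ \mathbf x(S)\le f(S)\ \ \forall S\subseteq E,\ \ \mathbf x(E)=f(E)\}.$$
It is the convex hull of the corner points [19]. The corner point of a permutation $\pi$ is given by
$$v_{\pi(j)}=f(\{\pi(1),\dots,\pi(j)\})-f(\{\pi(1),\dots,\pi(j-1)\}).\tag{1}$$
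Every $\mathbf x\in\mathcal F(f)$ satisfies
$$\ell_i(f):=f(E)-f(E-i)\ \le\ x_i\ \le\ f(\{i\})=:u_i(f).\tag{2}$$
These bounds are attained by placing $i$ last and first, respectively. We call $u_i(f)-\ell_i(f)$ the *width* of user $i$.

We also use the fact that a submodular function can be minimized in strongly polynomial time [20].

### B. Widths in Capacity Regions

For a multiaccess channel with independent inputs $X_i$ and output $Y$, the rank function is $f(S)=I(X_S;Y\mid X_{E-S})$. The width of user $i$ is then $I(X_i;Y\mid X_{E-i})-I(X_i;Y)$.

For the multiple-antenna systems of [1], $f(S)=\log\det(\mathbf I+\sum_{i\in S}\mathbf D_i)$ with $\mathbf D_i\succeq0$, and the width is at most $\log\det(\mathbf I+\mathbf D_i)$. In both cases, the width is bounded by the interference-free rate of one user.

### C. Groups of Users

Consider a vector $\mathbf y$ and an ordered partition of $E$ into nonempty *groups*. For a group $C$, let $A$ be the union of the groups before it, and define the *slack*
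$$\sigma_C(S)=f(A\cup S)-f(A)-\mathbf y(S),\qquad S\subseteq C.$$
This is a submodular function of $S$. The vector and the partition are *admissible* if $\sigma_C\ge0$ and $\sigma_C(C)=0$ for every group $C$. In a multiaccess channel, this corresponds to successive decoding of groups [21].

For distinct $i,j\in C$, define the *exchange capacity*
$$c_C(i,j)=\min\{\sigma_C(S):\ i\in S\subseteq C-j\}.\tag{3}$$
The following facts are standard.

**Lemma 1.** *Let $\mathbf y$ and an ordered partition be admissible.*

*(I) $\mathbf y\in\mathcal F(f)$. If all groups are singletons, then $\mathbf y$ is a corner point.*

*(II) If $\emptyset\ne S\subsetneq C$ and $\sigma_C(S)=0$, then replacing $C$ by $S$ followed by $C-S$ preserves admissibility.*

*(III) If $0\le\varepsilon\le c_C(i,j)$, then adding $\varepsilon$ to $y_i$ and subtracting it from $y_j$ preserves admissibility. The slacks of the other groups do not change. If $\varepsilon=c_C(i,j)$, every minimizer in (3) has zero slack afterwards.*

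*Proof.* **Part (I):** For $T\subseteq E$ and each group $C$, admissibility and submodularity give
$$\mathbf y(T\cap C)\le f(A\cup(T\cap C))-f(A)\le f(T\cap(A\cup C))-f(T\cap A).$$
Summing over the groups gives $\mathbf y(T)\le f(T)$, with equality for $T=E$. For singleton groups, the equations $\sigma_C(C)=0$ are exactly (1).

**Part (II):** The new slack of $T\subseteq S$ is $\sigma_C(T)$. The new slack of $T\subseteq C-S$ is $\sigma_C(S\cup T)-\sigma_C(S)=\sigma_C(S\cup T)$. These are nonnegative, and they vanish at $T=S$ and $T=C-S$, respectively.

**Part (III):** The only slacks that decrease are those appearing in (3), and each decreases by $\varepsilon$. The value $\mathbf y(C)$ and the entries outside $C$ are unchanged. ∎

## III. Rounding Rate-Vectors to Corner Points

Let $f_1,\dots,f_k$ be rank functions on $E$, and let $\mathbf x^t\in\mathcal F(f_t)$ be the target in slot $t$. Write
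$$\ell_i^t=\ell_i(f_t),\qquad u_i^t=u_i(f_t),\qquad \Delta_i=\max_{1\le t\le k}(u_i^t-\ell_i^t).$$
Fix weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$. We add an auxiliary slot $0$, which has no rank function, by setting
$$x_i^0=\alpha_i\Delta_i,\qquad \ell_i^0=0,\qquad u_i^0=\Delta_i.$$

The algorithm maintains vectors $\mathbf y^0,\dots,\mathbf y^k$ and an ordered partition for each slot $t\ge1$. The entry $y_i^0$ is called the *reserve* of user $i$. The current state defines a bipartite graph $G$. One side consists of the users, and the other side consists of two kinds of *nodes*:

- Each group with at least two members in a slot $t\ge1$ is a node of that slot, joined to its members.
- Each positive reserve $y_i^0$ gives a node $R_i$ of slot $0$, joined only to user $i$.

A user has at most one neighbor in each slot. A slot in which it has a neighbor is *open* for that user. A *leaf* is a vertex of degree one, so a leaf is either a reserve node or a user with exactly one open slot.

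**Algorithm I**

1. Set $\mathbf y^t=\mathbf x^t$ for $t=0,\dots,k$. In each slot $t\ge1$, begin with the single group $E$.
2. If $G$ has no edges, output $\mathbf v^t=\mathbf y^t$, $t=1,\dots,k$, and stop.
3. Choose a starting vertex. If there are reserve nodes, take one, $R_j$, with the smallest $\Delta_j$. Otherwise take a leaf if there is one, and any group node if there is none.
4. Walk in $G$, never returning along the edge just used. From a node, move to any permitted user. From a user, move to the permitted node in the *earliest* slot. Stop on arriving at a leaf or at a vertex visited before. Let $W$ be the whole path in the first case, and the cycle just closed in the second.
5. Say that user $i$ *gains* in slot $t$ if $W$ passes from $i$ to a node of slot $t$. Say that it *loses* in slot $t$ if $W$ passes from such a node to $i$. Each group $C$ on $W$ has one gaining member $i$ and one losing member $i'$. Let $\varepsilon$ be the minimum of the capacities $c_C(i,i')$ of these groups and, if $W$ begins at $R_j$, of $y_j^0$. Add $\varepsilon$ to $y_i^t$ for each gain, and subtract $\varepsilon$ for each loss.
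6. If the capacity of some group on $W$ was equal to $\varepsilon$, split one such group at a minimizer of (3), as in Lemma 1(II). Update $G$ and go to Step 2.

The value $\varepsilon=0$ is allowed. If the walk starts at a group, then $G$ has no leaves and $W$ is a cycle. Hence a group is never an end of $W$, as Step 5 requires. Moreover, $W$ contains a group or begins at a reserve node, so $\varepsilon$ is defined.

The rule in Step 4 restricts how a user can be affected.

**Lemma 2.** *Each user on $W$ falls into one of the following cases.*

1. *It gains in one slot and loses in a later slot.*
2. *It loses in its first open slot and gains in its second open slot.*
3. *It has exactly one open slot, and either gains or loses there.*

*Proof.* A user at an end of a path $W$ is a leaf, which is Case 3.

Suppose that the two edges of $W$ at user $i$ were traversed consecutively. If the walk entered $i$ from its first open slot, it left through the second, which is Case 2. Otherwise it left through the first open slot, which is Case 1.

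It remains to consider a user $i$ at which a cycle closes. This user is not the starting vertex, since a starting user is a leaf and lies on no cycle. Thus the walk has the form
$$\dots,N_0,\ i,\ N_1,\dots,N_2,\ i.$$
The nodes $N_0,N_1,N_2$ are distinct, because $i$ is the first repeated vertex and no edge is immediately reversed. By Step 4, $N_1$ is the earliest neighbor of $i$ other than $N_0$. It is therefore earlier than $N_2$. On the cycle, $i$ gains at $N_1$ and loses at $N_2$, which is Case 1. ∎

The next theorem gives the guarantee of the algorithm.

**Theorem 1.** *Let $f_1,\dots,f_k$ be rank functions, let $\mathbf x^t\in\mathcal F(f_t)$, and let $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$.*

*(I) Algorithm I stops after at most $(k+1)a^2$ submodular minimizations and polynomially many other operations. Each $\mathbf v^t$ is a corner point of $\mathcal F(f_t)$.*

*(II) For every user $i$ and every $t=1,\dots,k$,*
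$$\sum_{s=1}^t v_i^s\ \ge\ \sum_{s=1}^t x_i^s-(1-\alpha_i)\Delta_i.\tag{4}$$

*(III) For every user $i$,*
$$\sum_{s=1}^k v_i^s\ \le\ \sum_{s=1}^k x_i^s+(1+\alpha_i)\Delta_i.$$

*Proof.* **Part (I):** Every slot $t\ge1$ is admissible initially. By Lemma 1, Steps 5 and 6 preserve admissibility, even when several groups on $W$ belong to the same slot. The reserves remain nonnegative by the choice of $\varepsilon$. A zero reserve has no node, so it remains zero.

Each iteration splits a group or reduces a positive reserve to zero. Hence there are at most $k(a-1)+a$ iterations. Each group on $W$ is followed by a different user, so one iteration computes at most $a$ capacities. Each capacity is one submodular minimization.

At termination, all groups are singletons and $\mathbf y^0=\mathbf 0$. Lemma 1(I) shows that the outputs are corner points.

**Part (II):** We first bound the reserves. The quantity
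$$\sum_{i:\,\Delta_i>0}\frac{y_i^0}{\Delta_i}$$
is initially at most one. A reserve $y_i^0$ increases only when $W$ is a path ending at $R_i$. By Step 3, this path begins at another reserve node $R_j$ with $0<\Delta_j\le\Delta_i$. The quantity then changes by $\varepsilon/\Delta_i-\varepsilon/\Delta_j\le0$. Thus it never exceeds one, and $y_i^0\le\Delta_i$ for all $i$. Together with (2), this shows that throughout the algorithm
$$\ell_i^t\le y_i^t\le u_i^t,\qquad u_i^t-\ell_i^t\le\Delta_i,\qquad t=0,\dots,k.\tag{5}$$

Fix a user $i$. Let $p$ and $q$ be its first and second open slots, with the value $\infty$ when the slot does not exist. For $0\le t\le k$, define
$$Q(t)=\sum_{s=0}^t(y_i^s-x_i^s),\qquad
b(t)=\begin{cases}-\Delta_i,&t<p,\\ y_i^p-u_i^p,&p\le t<q,\\ 0,&t\ge q.\end{cases}$$
By (5), $-\Delta_i\le b(t)\le0$. We claim that the algorithm maintains
$$Q(t)\ge b(t),\qquad t=0,\dots,k.\tag{6}$$
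This holds initially, since $Q=0$.

First consider Step 5, with the open slots held fixed. Nothing changes if $i$ is not on $W$. Otherwise Lemma 2 gives three cases.

**Case 1.** *The user gains in slot $s$ and loses in slot $s'>s$.* Then $Q$ increases by $\varepsilon$ for $s\le t<s'$ and is unchanged elsewhere. Both slots are open, so $s'\ge q$. If $s\ne p$, then $b$ is unchanged. If $s=p$, then $b$ increases by $\varepsilon$ only for $p\le t<q$, where $Q$ increases as well.

**Case 2.** *The user loses in slot $p$ and gains in slot $q$.* Both $Q$ and $b$ decrease by $\varepsilon$ for $p\le t<q$. Neither changes elsewhere.

**Case 3.** *The only open slot is $p$.* Both $Q$ and $b$ change by the same amount for $t\ge p$. Neither changes for $t<p$.

Next consider Step 6. The function $Q$ is unchanged, and the set of open slots can only shrink. We check that removing one open slot does not increase $b(t)$. In what follows, $p$ and $q$ are the values before the removal.

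- If $t\ge q$, the old value is $0$, which is the largest possible.
- If $t<q$ and slot $p$ stays open, the value is unchanged.
- If $t<q$ and slot $p$ is removed, the new value is $-\Delta_i$, which is the smallest possible.

This proves (6). At termination $y_i^0=0$, and therefore
$$Q(t)=\sum_{s=1}^t(v_i^s-x_i^s)-\alpha_i\Delta_i.\tag{7}$$
Since $Q(t)\ge-\Delta_i$, inequality (4) follows.

**Part (III):** While user $i$ has at least two open slots, only Cases 1 and 2 occur, so $Q(k)$ remains zero. Afterwards, at most one of its entries can change. By (5), that entry stays in an interval of length at most $\Delta_i$. Hence $Q(k)\le\Delta_i$ at termination, and (7) completes the proof. ∎

**Remark 1:** The two directions can be interchanged, which is useful for min-max fairness. The function
$$f^\circ(S)=\sum_{i\in S}u_i(f)+f(E-S)-f(E)$$
is a rank function with the same widths as $f$. The map $x_i\mapsto u_i(f)-x_i$ takes $\mathcal F(f)$ onto $\mathcal F(f^\circ)$. Applying Theorem 1 to the functions $f_t^\circ$ bounds the surplus by $(1-\alpha_i)\Delta_i$ at all times.

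**Remark 2:** When the rank functions vary, one cannot in general keep both deficit and surplus within $\Delta_i$ at all times. For $f_t(S)=d_t\min\{1,|S\cap A_t|\}$, that statement would imply the weighted carpool conjecture of [10], which is disproved in [15].

## IV. Fair Time-Sharing among $k$ Corner Points

### A. The Max-Min Guarantee

Fix one rank function $f$, with widths $\Delta_i$ and $\Delta=\max_i\Delta_i$. Define
$$\delta=\max_{\mathbf x\in\mathcal F(f)}\min_i x_i,\qquad
\delta_k=\max_{\mathbf v^1,\dots,\mathbf v^k}\ \min_i\ \frac1k\sum_{t=1}^k v_i^t,$$
where the $\mathbf v^t$ are corner points and may repeat. Let $\hat\delta_k$ be the corresponding optimum when the $k$ time-sharing coefficients are also free. Then $\delta_k\le\hat\delta_k\le\delta$.

Theorem 1 of [1] computes $\delta_1$. By Theorem 2 of [1], the fair vector $\mathbf x^*$ lies in $\mathcal F(f)$ and satisfies $\min_i x_i^*=\delta$. It is computable in polynomial time [1, Section IV-A].

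**Algorithm II**

1. Compute $\mathbf x^*$.
2. Run Algorithm I with $f_t=f$ and $\mathbf x^t=\mathbf x^*$ for $t=1,\dots,k$, and with $\alpha_i=1/a$.

**Theorem 2.** *Let $f$ be any rank function on $a$ users.*

*(I) For every $k$, Algorithm II finds, in time polynomial in $a$ and $k$, corner points $\mathbf v^1,\dots,\mathbf v^k$ such that*
$$\frac1t\sum_{s=1}^t v_i^s\ \ge\ x_i^*-\Big(1-\frac1a\Big)\frac{\Delta_i}{t}\tag{8}$$
*for all $i\in E$ and all $t\le k$. In particular,*
$$\delta_k\ \ge\ \delta-\Big(1-\frac1a\Big)\frac{\Delta}{k}.\tag{9}$$

*(II) There exists one infinite sequence of corner points that satisfies (8) for all $i\in E$ and all $t\ge1$.*

*Proof.* **Part (I):** Divide (4) by $t$. For (9), take $t=k$ and use $x_i^*\ge\delta$.

**Part (II):** Consider the finite sequences of corner points that satisfy (8) for every $t$ up to their length. Ordered by extension, they form a tree in which each vertex has at most $a!$ children. The tree is infinite by Part (I), so it has an infinite branch by König's lemma. ∎

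Every slot operates at the sum-capacity. Inequality (8) protects each user at its own level $x_i^*$, including the users whose fair rate exceeds $\delta$. The proof applies unchanged to any other target in $\mathcal F(f)$. Part (II) asserts existence only.

**Remark 3:** Suppose that the slots are subcarriers, or fading states known in advance, with rank functions $f_1,\dots,f_k$. Write the fair vector of $\sum_t f_t$ as a convex combination of corner points [4]. Since (1) is linear in $f$, the same permutations and coefficients define vectors $\mathbf x^t\in\mathcal F(f_t)$ whose sum is that fair vector. By Theorem 1, one decoding order per slot gives user $i$ its fair total, less at most $(1-1/a)$ times its largest single-slot width. Prescribed unequal slot lengths are covered by scaling the $f_t$.

### B. The Worst-Case Loss

We now show that (9) cannot be improved.

**Theorem 3.** *Let $a\ge2$ and $k\ge1$.*

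*(I) There is a rank function on $a$ users with $\Delta=1$ and $\delta-\delta_k=(1-1/a)/k$.*

*(II) If $k$ divides $a-1$, there is one with $\Delta=1$ and $\delta-\hat\delta_k=(1-1/a)/k$.*

*Proof.* **Part (I):** Let
$$f(S)=\min\{|S|,a-1\}+\Big(1-\frac1k\Big)|S\cap\{a\}|.$$
At a corner point, the first term gives $0$ to the last user and $1$ to every other user. The second term gives an additional $1-1/k$ to user $a$. All widths equal one.

Place each user $j<a$ last for a fraction $1/(ak)$ of the time, and place user $a$ last for the remaining time. Every user then has rate $1-1/(ak)=f(E)/a$. Hence $\delta=1-1/(ak)$.

With $k$ equal slots, either some user $j<a$ is last at least once, or user $a$ is always last. In either case, that user has rate at most $1-1/k$. Thus $\delta-\delta_k\ge(1-1/a)/k$, and (9) gives equality.

**Part (II):** Write $a=kr+1$ and let $f(S)=\min\{|S|,r\}$. The corner points are the indicator vectors of the $r$-element sets. Hence $\Delta=1$ and, by symmetry, $\delta=r/a=(1-1/a)/k$. Any $k$ corner points serve at most $a-1$ users, so $\hat\delta_k=0$. ∎

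**Remark 4:** The function in Part (II) belongs to a channel. Take uniform inputs from a finite field with at least $a$ elements, and let the output be their image under an $r\times a$ Vandermonde matrix with distinct evaluation points. Rates are measured in field symbols.

**Remark 5:** For $\Delta,\eta>0$, Theorem 2 shows that $\lceil\Delta/\eta\rceil$ corner points always achieve a minimum rate of at least $\delta-\eta$. Scaling the example of Part (II) and letting $r$ grow shows that no smaller number works for all polymatroids of largest width $\Delta$, even with free time-sharing coefficients.

### C. Complexity of Choosing $k$ Corner Points

Theorem 3 compares $k$ corner points with unrestricted time-sharing. An algorithm might still come much closer than $\Delta/k$ to $\delta_k$ itself, as the greedy algorithm of [1] does for $k=1$. The following theorem rules this out for general polymatroids when $k\ge2$.

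**Theorem 4.** *Fix an integer $k\ge2$.*

*(I) For each fixed integer $L>k$, there is an explicit family of rank functions, evaluable in polynomial time and having $\Delta\le1$, on which it is NP-hard to distinguish*
$$\delta_k=\delta=\frac1k\qquad\text{from}\qquad\hat\delta_k\le\frac1L.$$

*(II) Fix $0<\eta<1$. Unless P = NP, no polynomial-time algorithm finds, for every rank function, a time-sharing of $k$ corner points with minimum rate at least $\delta_k-(1-\eta)\Delta/k$. The same holds for the guarantee $\eta\,\delta_k$.*

*Proof.* **Part (I):** We reduce from Set Splitting, which is NP-complete [22, Problem SP4]. Given a family of subsets of a finite set, it asks for a two-coloring of the elements in which no member of the family is monochromatic. We may assume that the family is nonempty and that its members have at least two elements.

Add the same $k-2$ new elements to the ground set and to every member. Call the resulting ground set $V$ and the resulting family $\mathcal H$. Put $n=|V|\ge k$ and $h=|\mathcal H|$. A partition of $V$ into $k$ sets is *good* if each set meets every member of $\mathcal H$.

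A good partition exists exactly when the original instance can be split. Indeed, two valid color classes and the $k-2$ new singletons form a good partition. Conversely, at least two sets of a good partition contain no new element. Coloring one of them red and all other original elements blue splits the family.

*Construction.* Let $E$ consist of $N=kLh$ disjoint copies of $V$, each with its own copy of $\mathcal H$. Then $a=Nn$. Put $m=a/k=Lhn$. For $S\subseteq E$, let $U(S)$ be the number of members, over all copies, that are disjoint from $S$. Define
$$g(S)=m-\frac{U(S)}{Lh},\qquad f(S)=\min\{|S|,\ g(S)\}.$$
The function $g$ is a constant plus a scaled coverage function. Hence it is submodular, and adding one element increases it by an amount in $[0,1/L]$. Also $g(\emptyset)=Lhn-kh\ge0$. It follows that $f$ is nondecreasing, $f(\emptyset)=0$, $f(E)=m$, and $f(\{i\})\le1$.

Submodularity of $f$ is an instance of a known closure property [23], and can be checked directly. If $f(S)$ and $f(T)$ are given by the same term of the minimum, use the submodularity of that term. If $f(S)=|S|$ and $f(T)=g(T)$, then
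$$f(S)+f(T)=|S\cap T|+|S-T|+g(T)\ge|S\cap T|+g(S\cup T)\ge f(S\cap T)+f(S\cup T).$$
Thus $f$ is a rank function with $\Delta\le1$.

**Case 1.** *A good partition $V_0,\dots,V_{k-1}$ exists.* In copy number $c$, assign $V_j$ to the class $T_t$ with $t\equiv j+c\pmod k$. Since $k$ divides $N$, this partitions $E$ into classes $T_1,\dots,T_k$ of size $m$. Each class has $U(T_t)=0$, so $f(T_t)=m=f(E)$.

Take a permutation that lists $T_t$ first. Its corner point has entries in $[0,1]$, and the entries on $T_t$ sum to $m=f(E)$. It is therefore the indicator vector of $T_t$. Averaging these $k$ corner points gives every user the rate $1/k=f(E)/a$. Hence $\delta_k=\delta=1/k$.

**Case 2.** *No good partition exists.* Take any $k$ permutations. We show that some user has rate at most $1/L$ in all $k$ of their corner points, which implies $\hat\delta_k\le1/L$.

Suppose otherwise. Let $B_t$ be the shortest initial segment of the $t$-th permutation that contains all users whose rate in that corner point exceeds $1/L$. The sets $B_1,\dots,B_k$ then cover $E$.

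If $B_t$ is nonempty, its last user $i$ satisfies $f(B_t)-f(B_t-i)>1/L$. This excludes $f(B_t-i)=g(B_t-i)$, since $f(B_t)\le g(B_t)\le g(B_t-i)+1/L$. Therefore $|B_t|-1<g(B_t-i)\le g(B_t)$. The inequality $|B_t|-1<g(B_t)$ also holds when $B_t$ is empty. Summing over $t$ and using $km=a$ gives
$$\Big(\sum_{t=1}^k|B_t|-a\Big)+\frac1{Lh}\sum_{t=1}^kU(B_t)<k.\tag{10}$$

Both terms on the left are sums of nonnegative contributions from the $N$ copies. If two of the sets $B_t$ overlap in a copy, that copy contributes at least $1$ to the first term. Otherwise the sets partition the copy. This partition is not good, so the copy contributes at least $1/(Lh)$ to the second term. The left side of (10) is thus at least $N/(Lh)=k$, a contradiction.

**Part (II):** Choose $L>k/\eta$. In Case 1, either guarantee gives a minimum rate of at least $\eta/k>1/L$. In Case 2, no time-sharing of $k$ corner points has a minimum rate above $1/L$. Such an algorithm would therefore decide Set Splitting. ∎

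## V. Conclusion

This paper determined how closely $k$ corner points of a polymatroid can approach the fairest rate-vector. With equal slots, the worst-case loss in the max-min rate is exactly $(1-1/a)\Delta/k$. A polynomial-time algorithm meets the corresponding bound for every user and after every slot of the frame, and it extends to varying channels that are known in advance. For each fixed $k\ge2$, improving the additive guarantee $\Delta/k$ by any constant factor is NP-hard on general polymatroids, even relative to the best choice of $k$ corner points.

## References

[1] M. A. Maddah-Ali, A. Mobasher, and A. K. Khandani, "Fairness in multiuser systems with polymatroid capacity region," arXiv:cs/0606099, 2006.

[2] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

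[3] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[4] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] N. A. Borsik and P. Madarasi, "Separable convex optimization over indegree polytopes," arXiv:2509.06182.

[6] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614.

[7] C. Chekuri, K. Quanrud, and M. R. Torres, "Densest subgraph: Supermodularity, iterative peeling, and flow," in *Proc. SODA*, 2022.

[8] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979.

[9] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.

[10] S. Liu and V. Reis, "Weighted chairman assignment and flow-time scheduling," arXiv:2511.18546.

[11] M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior, "Combinatorial perpetual scheduling: Existence and computation of low-height schedules," arXiv:2602.11826.

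[12] S. Arndt, B. Moseley, and K. Pruhs, "An efficient algorithm for matroid cups," arXiv:2611.26602.

[13] Y. Dinitz, N. Garg, and M. X. Goemans, "On the single-source unsplittable flow problem," *Combinatorica*, vol. 19, 1999.

[14] S. Morell and M. Skutella, "Single source unsplittable flows with arc-wise lower and upper bounds," in *Proc. IPCO*, 2020.

[15] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski, "Weighted equitability and matroid-constrained discrepancy," arXiv:2608.13983.

[16] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[17] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[18] B. Doerr, "Linear discrepancy of totally unimodular matrices," *Combinatorica*, vol. 24, 2004.

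[19] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[20] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, 2000.

[21] N. Marina and B. Rimoldi, "On the structure of the capacity region of asynchronous memoryless multiple-access channels," arXiv:0802.3401.

[22] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[23] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.
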